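# ProxAudit: Optimal Verification of Federated Unlearning via Proximal Certificates and Forked Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion certificate should show that the deployed model carries no information about the departed clients. Known certificates for nonconvex models either replay retraining or check a shorter relation that does not imply forgetting. We determine the cost of the full guarantee, measured in trusted evaluations of client gradients. Consider $N$ clients with mean-square smoothness $L$, negative curvature at most $\rho$, initial loss gap $\Delta$, and a small target gradient norm $\epsilon$. In high dimension the optimal cost is
$$\Theta\big(N+\min\{N\rho,\sqrt N L\}\,\Delta/\epsilon^2\big).$$
At this cost, a malicious server can influence the deployed model only by aborting. For $\rho\le L/\sqrt N$, our one-message protocol **ProxAudit** attains the bound with a query count independent of $L$. For larger $\rho$, verification is as expensive as retraining. A constant factor below the threshold, every protocol that produces useful models fails: on some instance, the server can embed a secret of length proportional to the dimension in an accepted model. The lower bound covers arbitrary interaction, private randomness, and derivatives of all orders. It also covers authenticated training histories. For single-client deletion, a history cannot lower the order of the cost unless it is as expensive, up to a constant, as auditing all $N$ requests in advance.

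## 1 Introduction

Federated unlearning replaces a trained model by one that no longer depends on a set of departing clients. The server carries out this replacement, and it may prefer to keep what it has learned. Behavioral tests and training logs can be manipulated (Thudi et al., 2022; Zhang et al., 2024). Proving a complete retraining run with trusted randomness prevents this, but requires every training step to be checked.

zkFU (Anonymous, 2027) offers a much smaller proof. It certifies that a seed model was obtained by subtracting committed client updates, using a circuit whose size does not depend on the number of clients or rounds. The seed has poor accuracy in the reported experiments, and the recovery stage that produces the deployed model lies outside the certificate. This raises the question behind the whole approach. *Can some short certificate, helped by the committed history, guarantee that a useful deployed model has forgotten?*

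Usefulness alone is cheap to check, since one gradient from each retained client confirms stationarity. The difficulty is the server's freedom of choice. If many useful models can pass an audit, the choice among them can encode deleted data. Optimization lower bounds do not settle the cost of removing this freedom, because they rely on hiding a solution that the server can simply reveal.

We determine this cost up to constant factors when losses are accessed as black boxes. We make the following contributions.

1. **An exact certificate governed by negative curvature.** ProxAudit fixes the deployed model bit for bit using $O(N(1+\rho\Delta/\epsilon^2))$ trusted gradients, all evaluated in parallel (Theorem 1).
2. **A matching lower bound for all interactive proofs.** The cheaper of ProxAudit and variance-reduced retraining is optimal. Substantially cheaper audits admit a covert channel (Theorem 2).
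3. **A limit on the value of history.** For single-client deletion, $Q$ trusted evaluations made during training count for at most $8Q/N$ evaluations in the lower bound. Their value decays exponentially with the request size.

## 2 Related Work

**Verifiable unlearning and proofs of training.** Eisenhofer et al. (2025) and zkFU prove that a prescribed deletion computation was executed. Thudi et al. (2022) and Zhang et al. (2024) defeat particular verification strategies by forging or selecting minibatches. Our lower bound applies to every strategy in the query model. The closest positive result is due to Tan et al. (2025), who avoid replay for convex problems by certifying proximity to the optimum. ProxAudit applies this idea to each step of the classical proximal point method. It obtains exactness by randomized rounding, as used for replicability by Impagliazzo et al. (2022). These ingredients are known, and our main contribution is the lower bound that makes their combination optimal.

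**Canonical proofs and oracle complexity.** Goldwasser et al. (2018) introduce pseudo-deterministic proofs, in which a prover cannot change the accepted solution. Our notion of exactness is a variant in which that solution may depend on the auditor's coins. Carmon et al. (2020) use chains of hidden directions to bound the cost of finding stationary points. Fang et al. (2018) and Zhou & Gu (2019) treat finite sums through direct sums of chains, and Arjevani et al. (2023) use smooth gates that track progress along a chain. We borrow these three devices. Our chain must also remain hard to check after every hidden direction is disclosed. Van Waerebeke et al. (2025) bound the running time of unlearning by an honest server. We know of no earlier tight query bound for verifying a dishonest one.

## 3 Preliminaries

**Retained objective.** There are $N\ge2$ clients with differentiable losses $f_i:\mathbb R^d\to\mathbb R$. A request is a set $F$ of at most $k$ clients, where $1\le k\le N/2$. Its retained objective is
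$$f_{\setminus F}=\frac1{N-|F|}\sum_{i\notin F}f_i .$$
A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. The parameters $L,\Delta,\epsilon>0$ and $\rho\in[0,L]$ are public.

**Assumption 1 (Admissible instances).** *For every $F$ with $|F|\le k$, the function $f_{\setminus F}$ is $\rho$-weakly convex, $f_{\setminus F}(0)-\inf f_{\setminus F}\le\Delta$, and*
$$\frac1{N-|F|}\sum_{i\notin F}\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'.$$

**Trusted queries.** A query $(i,\theta)$ returns correct local information about $f_i$ at $\theta$. Our protocols use only $\nabla f_i(\theta)$. Our lower bound allows any answer that is the same for two losses agreeing on a neighborhood of $\theta$. This includes all derivatives that exist there.

A query may be evaluated inside a proof circuit, by trusted hardware, or by an honest client. In particular, a proof relation that calls the losses $q$ times as subroutines defines an auditor that reads the witness and makes $q$ queries.

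## 4 Problem Formulation

A *$(Q,q)$-audit* is an interaction between a randomized auditor and a server that knows all losses. It has two phases.

- **Training.** Before the request is announced, the auditor makes at most $Q$ queries. It may store everything it sees.
- **Deletion.** After $F$ is announced, the auditor makes at most $q$ further queries. It outputs a deployed model $\theta_{\rm out}\in\mathbb R^d$ or rejects with $\bot$.

Computation and communication are unrestricted, and the auditor's coins may be private. Because the auditor produces the output, it may round, perturb, or fine-tune anything the server proposes.

An audit is **complete** if an honest server achieves the following for every admissible instance and request: with probability at least $3/4$, the auditor accepts and $\|\nabla f_{\setminus F}(\theta_{\rm out})\|\le\epsilon$.

An audit is **exact** if there is a function $\Phi$ of the request, the retained losses, and the auditor's coins such that $\theta_{\rm out}\in\{\Phi,\bot\}$ on every admissible instance, against every server.

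An audit **leaks $b$ bits** if there are an admissible instance, a request, a decoder $D$, and servers $(\mathsf P_z)_{z\in\{0,1\}^b}$ such that, for uniform $z$ and server $\mathsf P_z$,
$$\Pr[\theta_{\rm out}\ne\bot\text{ and }D(\theta_{\rm out})=z]\ge3/5 .$$
Here $z$ represents whatever the server wishes to preserve about the departed clients. In an exact audit this probability is at most $2^{-b}$, so an exact audit does not leak even one bit.

Our results involve the quantities
$$q^\star=N+\min\{N\rho,\sqrt NL\}\frac{\Delta}{\epsilon^2},\qquad M=\max\Big\{1,\Big(\frac N{8k}\Big)^{\lfloor k/2\rfloor+1}\Big\}.$$

## 5 ProxAudit Protocol

Write $f=f_{\setminus F}$ and set
$$\bar\rho=\max\{\rho,\epsilon^2/\Delta\},\quad J=\Big\lceil\frac{64\bar\rho\Delta}{\epsilon^2}\Big\rceil,\quad\gamma=\frac{\epsilon}{16L\sqrt d},\quad\delta=\frac{\gamma}{16dJ}.$$

1. The auditor publishes $J$ independent, uniformly shifted cubic grids of side $\gamma$. Let $\mathrm{Round}_j$ map each half-open cell of grid $j$ to its lower corner.
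2. The server sends points $\tilde p_1,\dots,\tilde p_J$. The auditor sets $\theta_0=0$ and $\theta_j=\mathrm{Round}_j(\tilde p_j)$.
3. For every $j$, the auditor checks that the closed ball of radius $\delta$ around $\tilde p_j$ lies in one cell of grid $j$, and that
$$\|\nabla f(\tilde p_j)+2\bar\rho(\tilde p_j-\theta_{j-1})\|\le\bar\rho\delta .\tag{1}$$
4. If a check fails, the auditor rejects. Otherwise it outputs the first of $\theta_1,\dots,\theta_J$ with the smallest gradient norm.

Equation 1 places $\tilde p_j$ near the unique minimizer of a strongly convex subproblem. Rounding removes the remaining freedom. The server can therefore solve the subproblems by any unverified method, including one that uses the old model or the deleted data.

**Theorem 1 (Exact audits).** *Suppose $L\Delta\ge\epsilon^2$. ProxAudit is complete and exact. It makes no training queries and at most $2NJ=O(N(1+\rho\Delta/\epsilon^2))$ deletion queries, in one parallel batch. Moreover, for every $\rho\in[0,L]$ there is a complete and exact $(0,O(q^\star))$-audit.*

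Appendix A contains the proof.

## 6 Forked Chains and Hard Federations

The lower-bound construction has three stages. The first creates a path that must be checked one step at a time. The second assigns independent paths to different clients and requests. The third replaces one step by a choice.

### 6.1 Stage 1: Wells and Guides

Fix four $C^\infty$ functions on $[0,\infty)$:

- $\psi$ is nondecreasing, with $\psi(r)=r^2$ on $[0,1/3]$ and $\psi=1$ on $[2/5,\infty)$.
- $\phi$ is nondecreasing, with $\phi=0$ on $[0,1/4]$, $\phi'=1$ on $[1/3,4]$, and $\phi$ constant on $[5,\infty)$.
- $\Gamma$ takes values in $[0,1]$, with $\Gamma=1$ on $[0,1/16]$ and $\Gamma=0$ on $[1/8,\infty)$.
- $\chi$ takes values in $[0,1]$, with $\chi=1$ on $[0,1/4]$ and $\chi=0$ on $[2/5,\infty)$.

Let $u_1,\dots,u_T\in\mathbb R^m$ be unit vectors, called *keys*. For $y=(y_1,\dots,y_T)\in(\mathbb R^m)^T$, put
$$w_t=\psi(\|y_t-u_t\|),\qquad g_t=\phi(\|y_t-u_t\|),\qquad S_t=\sum_{j<t}w_j .$$
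With $K=1+3\|\Gamma'\|_\infty\|\phi\|_\infty$, define the *chain*
$$h(y)=K\sum_{t=1}^Tw_t+\sum_{t=1}^T\Gamma(S_t)\,g_t .\tag{2}$$
The *well* $w_t$ is detectable only near its key. The *guide* $g_t$ leads to that key from the origin. Call step $t$ *active* at $y$ if $\|y_t-u_t\|\ge1/4$ and $S_t\le1/8$. Only active guides affect a query, and at most three steps are active at any point (Lemma 4).

### 6.2 Stage 2: One Chain per Worker and Request

Call $n=\lfloor N/2\rfloor$ of the clients *workers*, and let $\mathcal A$ be the set of the others. There is a family $\mathcal R$ of at least $M$ subsets of $\mathcal A$, each of size $k$, with pairwise intersections of size at most $k/2$ (Appendix B). The unit vectors $v_F=\mathbf 1_F/\sqrt k$, $F\in\mathcal R$, are therefore at mutual distance at least $1$.

Write $\theta=(x,y_1,\dots,y_n)$, where now $x\in\mathbb R^{\mathcal A}$ and $y_i=(y_{i,1},\dots,y_{i,T})\in(\mathbb R^m)^T$. The losses ignore any remaining coordinates. For each $F\in\mathcal R$ and worker $i$, take a chain $h_{F,i}$ with keys $u_{F,i,t}$. Let $R=\sqrt{nT}$ and
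$$P_i(\theta)=\sum_{F\in\mathcal R}\chi(\|x/R-v_F\|)\,h_{F,i}(y_i).$$
For an absolute constant $\lambda$ fixed in Appendix B, define
$$\zeta(y_i)=\begin{cases}\frac12\sum_t(\|y_{i,t}\|-2)_+^2,&T\ge2,\\[2pt]\frac\lambda2\|y_i\|^2,&T=1,\end{cases}\qquad f_{\rm c}=\frac\lambda2\|x\|^2-\frac{\lambda R}{\sqrt k}\sum_{a\in\mathcal A}x_a+\sum_{i=1}^n\zeta(y_i).$$
Worker $i$ has loss $f_{\rm c}+(N-k)P_i$. Client $a\in\mathcal A$ has loss $f_{\rm c}+(N-k)\lambda Rx_a/\sqrt k$. We call this a *plain instance*. For $F\in\mathcal R$,
$$f_{\setminus F}=\frac\lambda2\|x-Rv_F\|^2-\frac{\lambda R^2}2+\sum_{i=1}^n\big(\zeta(y_i)+P_i\big).\tag{3}$$
Deleting $F$ thus moves $x$ to the region where the chains of $F$ are switched on.

### 6.3 Stage 3: Forking a Step

Let $U$ be a finite set of unit vectors at mutual distance at least $1$. To *fork* step $t$ of a chain with $U$, replace $w_t$ by $\psi(\mathrm{dist}(y_t,U))$ and $g_t$ by $0$. The forked step is never called active. A *forked instance* is a plain instance with one step of one chain forked.

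The forked step has many wells and no preferred one. A server can present any of them as the end of the missing guide.

## 7 Lower Bound and Security

**Theorem 2 (Cheap audits leak).** *There are absolute constants $c\in(0,1)$ and $C\ge1$ with the following property. Suppose $L\Delta\ge C\sqrt N\epsilon^2$. If a $(Q,q)$-audit is complete and*
$$B:=q+Q/M\le c\,q^\star,$$
*then it leaks $b$ bits for every positive integer*
$$b\le\frac{d}{800(N+B)}-\log_2(Q+q+1)-7 .$$

A cheap audit examines only a small fraction of the guides, so it is unlikely to notice a randomly placed fork. The server selects the well indexed by $z$ and behaves honestly for the plain instance with that key. Completeness then forces the auditor to output a model containing the key. Appendix C gives the proof.

**Corollary 3 (Optimal verification cost).** *Suppose $L\Delta\ge C\sqrt N\epsilon^2$ and $d\ge C'q^\star\log(2Mq^\star)$ for a large enough absolute constant $C'$. For every $Q\le cMq^\star/2$, the least $q$ admitting a complete and exact $(Q,q)$-audit is $\Theta(q^\star)$.*

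Indeed, Theorem 1 gives the upper bound, and Theorem 2 with $b=1$ excludes $q\le cq^\star/2$.

**Assumptions and attack surface.** The attack falsifies no query answer and breaks no cryptographic assumption. The auditor's checks really do pass. The attack also defeats approximate notions of forgetting. Suppose that for each instance and request there is a distribution $\pi$ such that every server satisfies $\Pr[\theta_{\rm out}\in E]\le e^{\varepsilon_0}\pi(E)+1/2$ for all measurable $E\subseteq\mathbb R^d$. Averaging over $E=D^{-1}(z)$ gives $\varepsilon_0\ge b\ln2-\ln10$.

## 8 Consequences

**Negative curvature decides whether a proof can save work.** The table compares verification with retraining. Its last column is from Zhou & Gu (2019, Theorem 4.5 and Remark 4.6), whose lower bounds concern linear-span algorithms.

| Regime | Verifying forgetting | Retraining |
|---|---|---|
| $\epsilon^2/\Delta\lesssim\rho\le L/\sqrt N$ | $\Theta(N\rho\Delta/\epsilon^2)$ | $\tilde\Theta(N^{3/4}\sqrt{\rho L}\,\Delta/\epsilon^2)$ |
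| $\rho\ge L/\sqrt N$ | $\Theta(\sqrt NL\Delta/\epsilon^2)$ | $\Theta(\sqrt NL\Delta/\epsilon^2)$ |

For $\rho=O(\epsilon^2/\Delta)$, which includes convex objectives, the verification cost is $\Theta(N)$. In every regime it has the replay form $\Theta(NT^\star)$, with $T^\star=1+\min\{\rho,L/\sqrt N\}\Delta/\epsilon^2$.

**A committed trace cannot replace fresh verification.** Let $k=1$ in Corollary 3. An exact and complete audit needs $q=\Omega(q^\star)$ or $Q=\Omega(Nq^\star)$. Both are attainable, the second by auditing every request during training.

A trace with $\tau$ local steps per client has $Q=N\tau$, so $B\le q+8\tau$. Suppose zkFU's certificate were extended to a recovery stage with $q$ gradient evaluations. If $q+8\tau\le cq^\star$, the resulting audit would be incomplete or would leak as in Theorem 2. This is consistent with zkFU's security theorem, which concerns only the seed.

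## 9 Conclusion

We determined the number of trusted gradient evaluations needed to certify that a useful federated model has forgotten. Proximal certificates are optimal when negative curvature is small, and retraining is optimal otherwise. On general smooth losses, a black-box certificate of forgetting cannot be shortened further by interaction, cryptography, or a training history below the stated threshold.

## References

Anonymous. zkFU: Verifiable federated unlearning via trace-consistent subtraction and zero-knowledge proofs. Submitted to ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

T. Eisenhofer, D. Riepel, V. Chandrasekaran, E. Ghosh, O. Ohrimenko, and N. Papernot. Verifiable and provably secure machine unlearning. *SaTML*, 2025.

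C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

S. Goldwasser, O. Grossman, and D. Holden. Pseudo-deterministic proofs. *ITCS*, 2018.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

G. Tan, A. Gascón, S. Meiklejohn, M. Raykova, X. Wang, and N. Luo. Founding zero-knowledge proofs of training on optimum vicinity. Cryptology ePrint 2025/053, 2025.

A. Thudi, H. Jia, I. Shumailov, and N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. *USENIX Security*, 2022.

M. Van Waerebeke, M. Lorenzi, G. Neglia, and K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323, 2025.

B. Zhang, Z. Chen, C. Shen, and J. Li. Verification of machine unlearning is fragile. *ICML*, 2024.

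D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224, 2019.

## A Proof of Theorem 1

Define a canonical sequence by $\theta^\circ_0=0$ and
$$p_j=\arg\min_y\big\{f(y)+\bar\rho\|y-\theta^\circ_{j-1}\|^2\big\},\qquad\theta^\circ_j=\mathrm{Round}_j(p_j).$$
Each subproblem is $\bar\rho$-strongly convex. The sequence is therefore determined by the retained losses and the grids.

**Exactness.** Suppose all checks pass and $\theta_{j-1}=\theta^\circ_{j-1}$. Equation 1 and strong convexity give $\|\tilde p_j-p_j\|\le\delta$. The cell check then gives $\theta_j=\theta_j^\circ$. By induction, any accepted output is a fixed function of the retained losses and the grids.

**Acceptance.** The point $p_j$ is independent of grid $j$. A given coordinate of $p_j$ lies within $2\delta$ of a grid boundary with probability at most $4\delta/\gamma$. With probability at least $1-4dJ\delta/\gamma=3/4$, this happens for no coordinate and no $j$. On that event, any server that solves the subproblems to the accuracy in equation 1 is accepted.

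**Stationarity.** By Jensen's inequality, $f$ is $L$-smooth. Also $\bar\rho\le L$. Put $G_j=\|\nabla f(p_j)\|$ and $r=\epsilon/(16L)$, so that $\|\theta_j^\circ-p_j\|\le r$. Optimality of $p_j$ gives $G_j=2\bar\rho\|p_j-\theta^\circ_{j-1}\|$ and $f(p_j)\le f(\theta^\circ_{j-1})-G_j^2/(4\bar\rho)$. Since $G_jr\le G_j^2/(8\bar\rho)+2\bar\rho r^2$,
$$f(\theta_j^\circ)\le f(p_j)+G_jr+\tfrac12Lr^2\le f(\theta^\circ_{j-1})-\frac{G_j^2}{8\bar\rho}+\tfrac52Lr^2 .$$
Summing over $j$ yields
$$\min_jG_j^2\le\frac{8\bar\rho\Delta}J+20L^2r^2\le\frac{\epsilon^2}8+\frac{20\epsilon^2}{256}<\frac{\epsilon^2}4 .$$
Hence some $\theta^\circ_j$ has gradient norm at most $\epsilon/2+Lr<\epsilon$. The protocol queries each retained client at the points $\tilde p_j$ and $\theta_j$, all of which are known before the first query.

**Large negative curvature.** If $\rho\le L/\sqrt N$, then $2NJ=O(q^\star)$. Otherwise we use Theorem 2 of Fang et al. (2018). Under the smoothness and gap conditions of Assumption 1, for any $\epsilon'>0$, SPIDER makes $O(N+\sqrt NL\Delta/\epsilon'^2)$ gradient queries and returns $\theta$ with $\mathbb E\|\nabla f(\theta)\|\le\epsilon'$. The auditor ignores the server and runs SPIDER on the retained clients with $\epsilon'=\epsilon/4$. This audit is exact, and it is complete by Markov's inequality. ∎

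## B Properties of the Hard Instances

All constants hidden in $O(\cdot)$ below are absolute.

### B.1 The Request Family

Let $j=\lfloor k/2\rfloor+1$. Since $|\mathcal A|\ge N/2\ge k$, a uniform $k$-subset of $\mathcal A$ meets a fixed one in at least $j$ elements with probability at most
$$\binom kj\Big(\frac k{|\mathcal A|}\Big)^j\le4^j\Big(\frac{2k}N\Big)^j=\Big(\frac{8k}N\Big)^j .$$
Greedy selection therefore gives a family $\mathcal R$ with $|\mathcal R|\ge M$.

### B.2 The Chain

**Lemma 4.** *A chain with at most one forked step satisfies (i) and (ii). An unforked chain also satisfies (iii).*

*(i) At most three steps are active at any $y$. If step $t$ is not active at $y$, then $\Gamma(S_t)g_t$ vanishes near $y$.*

*(ii) $0\le h=O(T)$, $\|\nabla h\|=O(\sqrt T)$, and $\|\nabla^2h\|=O(1)$.*

*(iii) Let $\zeta(y)=\frac12\sum_t(\|y_t\|-2)_+^2$. If $\|y_t-u_t\|\ge1/4$ for some $t$, then $\|\nabla(h+\zeta)(y)\|\ge1/2$.*

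*Proof.* (i) An active step has $w_t\ge1/16$. A fourth active step would have $S_t\ge3/16>1/8$, which is impossible. An inactive unforked step has $\|y_t-u_t\|<1/4$ or $S_t>1/8$. Both conditions are open, and each makes $\Gamma(S_t)g_t$ zero. A forked step has $g_t=0$.

(ii) The closed balls of radius $2/5$ around the points of $U$ are disjoint. Thus every $w_t$ and $g_t$ is smooth, and its value, gradient, and Hessian are $O(1)$. The first sum in equation 2 has a block-diagonal Hessian and satisfies the stated bounds.

A nonnegative function with Hessian norm at most $H$ satisfies $\|\nabla w\|^2\le2Hw$. At an active step, therefore,
$$\|\nabla S_t\|^2=\sum_{j<t}\|\nabla w_j\|^2=O(S_t)=O(1).$$
Also $\nabla^2S_t$ is block diagonal with norm $O(1)$. By the product rule, $\Gamma(S_t)g_t$ has value, gradient, and Hessian $O(1)$. By (i), at most three such terms contribute at any point.

(iii) The gradient of $h+\zeta$ in block $j$ is
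$$\Big(K+\sum_{t>j}\Gamma'(S_t)g_t\Big)\nabla w_j+\Gamma(S_j)\nabla g_j+\nabla_{y_j}\zeta .$$
By (i) and the choice of $K$, the first coefficient is at least $1$. The first two summands are nonnegative multiples of $y_j-u_j$. The third is a nonnegative multiple of $y_j$. It is nonzero only when $\|y_j\|>2$, and then $\langle y_j,y_j-u_j\rangle>0$. The three summands thus have nonnegative inner products, so the norm of their sum is at least the norm of each.

Let $t$ be the first step with $r:=\|y_t-u_t\|\ge1/4$. For $j<t$ we have $\|\nabla w_j\|^2=4w_j$. If $S_t\ge1/16$, these blocks contribute at least $4S_t\ge1/4$ to the squared gradient norm. Otherwise $\Gamma(S_t)=1$, and one of three cases applies:

- If $r\le1/3$, then $\|\nabla w_t\|=2r\ge1/2$.
- If $1/3\le r\le4$, then $\|\nabla g_t\|=1$.
- If $r\ge4$, then $\|y_t\|\ge3$ and $\|\nabla_{y_t}\zeta\|\ge1$. ∎

### B.3 The Federation

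The cutoffs $\chi(\|x/R-v_F\|)$ have disjoint supports, gradients $O(1/R)$, and Hessians $O(1/R^2)$. Since $R^2=nT$, Lemma 4(ii) gives
$$\|\nabla_xP_i\|=O(R/n),\quad\|\nabla^2_{xx}P_i\|=O(1/n),\quad\|\nabla^2_{xy_i}P_i\|=O(1/\sqrt n),\quad\|\nabla^2_{y_iy_i}P_i\|=O(1).$$
For any direction $\xi=(\xi_x,\xi_1,\dots,\xi_n)$, it follows that
$$|\xi^\top\nabla^2P_i\,\xi|+\|\nabla^2P_i\,\xi\|^2=O\big(\|\xi_i\|^2+\|\xi_x\|^2/n\big).\tag{4}$$
Summing over workers, we can fix an absolute $C_1$ such that, for every set $W$ of workers,
$$\|\nabla^2h\|\le C_1,\qquad\Big\|\sum_{i\in W}\nabla^2P_i\Big\|\le C_1,\qquad\Big\|\sum_{i\in W}\nabla_xP_i\Big\|\le C_1R .$$
These bounds do not involve $\lambda$. Set $\lambda=8(1+C_1)$.

**Lemma 5.** *There is an absolute $C_2\ge C_1$ such that every plain or forked instance satisfies Assumption 1 with smoothness $C_2\sqrt N$, weak convexity $C_1$, and gap $2\lambda nT$. If $T=1$, every $f_{\setminus F}$ is convex. Each individual loss is $C_2N$-smooth.*

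*Proof.* The function $f_{\rm c}$ is $\lambda$-smooth. Integrating equation 4 along a segment gives $\sum_i\|\nabla P_i(\theta)-\nabla P_i(\theta')\|^2=O(\|\theta-\theta'\|^2)$. Since $(N-k)^2/(N-|F|)\le N$, the mean-square smoothness is $O(\sqrt N)$. Each individual loss is $(\lambda+NC_1)$-smooth.

For $|F|\le k$, put $r=(N-k)/(N-|F|)\in(0,1]$. Then
$$f_{\setminus F}=\frac\lambda2\|x\|^2-\lambda R\langle v,x\rangle+\sum_{i=1}^n\zeta(y_i)+r\sum_{\text{workers }i\notin F}P_i,\qquad v=\frac{(1-r)\mathbf 1+r\mathbf 1_{F\cap\mathcal A}}{\sqrt k}.$$
The last sum has Hessian norm at most $C_1$, and the other terms are convex. If $T=1$, the other terms are $\lambda$-strongly convex in $(x,y)$, so $f_{\setminus F}$ is convex.

Finally, $1-r\le k/N$ gives $\|v\|\le2$. We have $f_{\setminus F}(0)=0$, because all cutoffs vanish at $x=0$. Since $\zeta,P_i\ge0$, we also have $\inf f_{\setminus F}\ge-2\lambda R^2$. ∎

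Let $\kappa=1$ if $T\ge2$, and $\kappa=\lambda$ if $T=1$. Given $F\in\mathcal R$, call a pair $(i,t)$ *solved* at $\theta$ if $\|\kappa y_{i,t}-u_{F,i,t}\|<1/4$.

**Lemma 6.** *In a plain instance, if $F\in\mathcal R$ and $\|\nabla f_{\setminus F}(\theta)\|\le\sqrt n/40$, then at least a $24/25$ fraction of the pairs $(i,t)$ are solved.*

*Proof.* The $x$-gradient of equation 3 gives $\lambda\|x-Rv_F\|\le\sqrt n/40+C_1R$. Hence $\|x/R-v_F\|\le1/8$. The cutoff of $F$ equals $1$ there and all others vanish, so the $y_i$-gradient is $\nabla(\zeta+h_{F,i})(y_i)$. Its norm is at least $1/8$ for at most $64n/1600=n/25$ workers. Consider any other worker $i$.

If $T\ge2$, Lemma 4(iii) shows that all its steps are solved.

If $T=1$, write $u=u_{F,i,1}$. The function $\zeta+h_{F,i}$ is $\lambda/2$-strongly convex. At $u/\lambda$, the distance to $u$ lies in $[7/8,1)$, so $\nabla h_{F,i}=-u$ and $\nabla\zeta=u$. This point is therefore the minimizer. Strong convexity gives $\frac12\|\lambda y_i-u\|<1/8$. ∎

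## C Proof of Theorem 2

### C.1 Parameters and Scaling

Set
$$T=\max\{1,\lceil100B/n\rceil\},\qquad m=\Big\lfloor\frac{d-|\mathcal A|}{nT}\Big\rfloor,\qquad s=\lceil\log_2(16(Q+q+1))\rceil .$$
We have $n\ge N/3$, $|\mathcal A|\le2n$, and $nT\le100(N+B)$. Thus $m\ge d/(100(N+B))-3$, and the hypothesis on $b$ gives $b+s\le m/8$.

By Hoeffding's inequality, at most an $e^{-m/8}$ fraction of sign vectors lie within Hamming distance $m/4$ of a given one. Greedy selection gives a map
$$\mathrm{Enc}:\{0,1\}^b\times\{0,1\}^s\to\{\pm m^{-1/2}\}^m$$
whose values at distinct inputs are at distance at least $1$. We call these values *codewords*.

Let $\ell=\min\{\rho,L/\sqrt N\}$, so that $q^\star=N(1+\ell\Delta/\epsilon^2)$, and take $c\le1/600$. If $T\ge2$, then
$$T\le200B/n\le600c(1+\ell\Delta/\epsilon^2).$$
It follows that $T\le2(T-1)\le1200c\,\ell\Delta/\epsilon^2$, and in particular $\ell>0$.

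Put $\ell_0=\ell$ if $T\ge2$, and $\ell_0=L/\sqrt N$ if $T=1$. Replace each loss $f_j(\theta)$ by $\alpha f_j(\theta/\sigma)$, where
$$\alpha/\sigma^2=\ell_0/C_2,\qquad\alpha/\sigma=40\epsilon/\sqrt n .$$
By Lemma 5, the scaled instances have mean-square smoothness at most $L$ and are $\rho$-weakly convex. Their gap is at most
$$2\lambda nT\alpha=3200\lambda C_2\,T\epsilon^2/\ell_0 .$$
For $T\ge2$ this is at most $\Delta$ once $c$ is small enough. For $T=1$ it is at most $\Delta$ once $C\ge3200\lambda C_2$. So all scaled plain and forked instances are admissible. Gradient norm $\epsilon$ after scaling corresponds to $\sqrt n/40$ before scaling, and we use unscaled coordinates from now on.

### C.2 Two Coupled Runs

Draw the following independently and uniformly:

- a request $F\in\mathcal R$, a worker $i$, and a step $t$;
- a secret $z\in\{0,1\}^b$;
- a tag $\nu_{z'}\in\{0,1\}^s$ for every $z'\in\{0,1\}^b$;
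- a codeword for every key other than $u_{F,i,t}$.

Let $f$ be the plain instance with $u_{F,i,t}=\mathrm{Enc}(z,\nu_z)$. Its keys are independent uniform codewords, jointly independent of $(F,i,t)$.

Let $\tilde f$ be obtained by forking step $t$ of $h_{F,i}$ with $U=\{\mathrm{Enc}(z',\nu_{z'}):z'\in\{0,1\}^b\}$. Let $\omega$ collect all the draws except $z$. Then $\tilde f$ is a function of $\omega$ alone.

In **Run 1**, the instance is $f$, the request is $F$, and the server is honest.

In **Run 2**, the instance is $\tilde f$ and the request is $F$. The server $\mathsf P_z$ builds $f$ from $(\omega,z)$ and imitates the honest server for $f$.

Both runs use the same coins. They coincide unless some query of Run 1 has different answers under $f$ and $\tilde f$.

### C.3 Detecting the Fork

The two instances differ only in the term of worker $i$'s loss that contains $h_{F,i}$. They agree near a queried point unless at least one of the following holds.

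- **(a)** The query is to worker $i$, it has $\|x/R-v_F\|\le2/5$, and step $t$ of the unforked chain $h_{F,i}$ is active at $y_i$.
- **(b)** The block $y_{i,t}$ is within distance $2/5$ of $\mathrm{Enc}(z',\nu_{z'})$ for some $z'\ne z$.

To see this, suppose (b) fails. Then the two versions of $w_t$ agree near the point, and so do all partial sums $S_j$. The only remaining difference is the guide term $\Gamma(S_t)g_t$, multiplied by the cutoff of $F$, in worker $i$'s loss. If (a) also fails, Lemma 4(i) shows that the queried loss is unchanged near the point.

We bound both events in Run 1. Condition on the keys and on both parties' coins. The training queries are then fixed, while $(F,i,t)$ remains uniform. A query names one client, lies in the support of at most one cutoff, and has at most three active steps in the corresponding chain. It therefore satisfies (a) with probability at most $3/(MnT)$.

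Conditioning also on $F$ fixes the deletion queries and leaves $(i,t)$ uniform. Each of them satisfies (a) with probability at most $3/(nT)$. Hence
$$\Pr[\text{some query satisfies (a)}]\le\frac{3(Q/M+q)}{nT}\le\frac3{100}.$$

Now condition also on $(i,t)$, which fixes $z$. The tags $\nu_{z'}$ with $z'\ne z$ remain uniform. A queried block $y_{i,t}$ is within $2/5$ of at most one codeword, so each query satisfies (b) with probability at most $2^{-s}$. Hence
$$\Pr[\text{some query satisfies (b)}]\le(Q+q)2^{-s}\le\frac1{16}.$$

### C.4 Decoding

Let $D(\theta)$ be the first $b$ input bits of the codeword nearest to $\kappa y_{i,t}$. This decoder depends only on $(i,t)$ and public parameters.

By completeness, Run 1 outputs an $\epsilon$-stationary model with probability at least $3/4$. Given the keys, the coins, and $F$, this output is fixed and $(i,t)$ is uniform. By Lemma 6, the pair $(i,t)$ is then solved with probability at least $24/25$, in which case $D(\theta_{\rm out})=z$. Therefore, in Run 2,
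$$\Pr[\theta_{\rm out}\ne\bot,\ D(\theta_{\rm out})=z]\ge\frac34\cdot\frac{24}{25}-\frac3{100}-\frac1{16}>\frac35 .$$
Since $\omega$ is independent of $z$, some fixed value of $\omega$ attains this bound. That value fixes an admissible instance $\tilde f$, a request, a decoder, and the servers $\mathsf P_z$. ∎

## D Discussion

**The leaking model is useful.** Suppose $T\ge2$, the two runs coincide, and $(i,t)$ is solved at the output. Then step $t$ is inactive there, and $y_{i,t}$ is more than $3/4$ from every other well center. So $f$ and $\tilde f$ agree near $\theta_{\rm out}$, and the leaking model is $\epsilon$-stationary for the true retained objective.

**Individually smooth clients.** Suppose every client loss is required to be $\bar L$-smooth, with $\bar L\Delta\ge CN\epsilon^2$. The proof uses only plain and forked instances, whose scaled losses are $\sqrt NL$-smooth by Lemma 5. Taking $L=\bar L/\sqrt N$ and replacing $\rho$ by $\min\{\rho,L\}$ gives the leakage threshold $\Omega(N+\min\{N\rho,\bar L\}\Delta/\epsilon^2)$ for this smaller class. ProxAudit matches it when $\rho\le\bar L/N$. For larger $\rho$, a gap of at most $\sqrt N$ remains open.

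**Scope.** The lower bound is a worst-case statement about local, black-box access to the losses. It does not exclude shorter certificates that exploit a particular architecture or rely on a second, honest server. We do not claim that the leakage length is optimal, or that the exponent in $M$ is optimal for $k>1$. Exactness concerns the deployed model, and does not certify that the server erased its private records.
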